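# RECURSIVE CONTRACTS WITH NOISE IN PLACE OF CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the co-state of Marcet and Marimon is generically a sufficient statistic in a large class of non-convex problems with forward-looking constraints. We require compact sets of states and actions, Lipschitz data, positive transition densities, and one continuously distributed transitory shock, however small, whose higher values ease the constraints. Feasible problems then have optimal contracts and Lagrange multipliers, lotteries are worthless, and the value solves a *max-min* functional equation. For every objective and almost every perturbation of it in an explicit smooth family, the optimal contract is unique and every policy function of the equation generates it, from all feasible initial conditions at once. No record of promised values is needed. In non-convex models of limited enforcement and of Ramsey taxation with risk-free debt, additional transitory shocks make every policy function optimal without perturbing the objective.

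## 1 Introduction

Many dynamic problems in economics restrict today's choice by what is expected to happen later. A borrower must prefer repayment to default, and a government must respect the Euler equations of its bondholders. Marcet and Marimon (2011, 2019) make such problems recursive by adding a co-state $\mu$ that accumulates past Lagrange multipliers. The contract becomes a time-invariant function of the natural state and of $\mu$. Unlike a vector of promised values, $\mu$ has a known initial value and a known domain.

Their argument needs a saddle point, which convexity and interiority provide, and unique solutions, which strict concavity provides. Leading applications, including Kehoe and Perri (2002) and Aiyagari, Marcet, Sargent and Seppälä (2002), are not convex. In a non-convex problem the Lagrangian can overstate the value. Lotteries convexify the problem, but they create flat pieces in the Pareto frontier, and on a flat piece $\mu$ does not reveal which promise was made. The general remedies in the literature put promised values, or something equivalent, back into the state.

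In this paper we show that the original state is generically enough, provided that the economy has a transitory shock with a density whose higher values ease the constraints. A small i.i.d. component of output or of public spending will do. The argument has three steps, and each uses the shock in a different way.

First, the shock makes the set of *expected* continuation values convex, so that a max-min functional equation gives the exact value. Second, the value is monotone in the shock, up to a linear term, and hence has a finite slope almost everywhere. This yields Lagrange multipliers without an interiority assumption (Theorem 1). Third, for almost every perturbation of the objective, ties between actions have probability zero at *every* state and co-state. Every policy function then generates the unique optimal contract (Theorem 2).

The third step is the main one. It does not follow from generic uniqueness at a fixed co-state, because the co-state is endogenous. The multiplier minimizes a convex function, so it is drawn to kinks, and it follows a kink that a perturbation has moved. We must remove all kinks at once, although each perturbation also changes the unknown value function. We do this by counting dimensions. Ties on a set of shocks of positive probability impose arbitrarily many independent conditions, while the state and co-state have finitely many coordinates with which to meet them.

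The result covers participation constraints, Euler inequalities and hidden actions, and it allows increasing returns and indivisible choices. Exceptional objectives exist, but they too admit exactly feasible, nearly optimal contracts of the recursive form. In two standard applications, further transitory shocks make the perturbation unnecessary (Theorem 3).

Sections 2 and 3 present the approach and the applications. Section 4 proves the main results. Section 5 treats unperturbed objectives and shows why the hypotheses are needed. Section 6 discusses related work. Measure-theoretic arguments are in the Appendix.

## 2 Formulating non-convex contracts as recursive max-min problems

Period $t$ begins in a state $x_t\in X$, which includes any persistent exogenous variables. A shock $\varepsilon_t$, uniform on $[0,1]$ and independent of the past, is observed. The planner chooses $a_t\in A$ so that $y_t=(x_t,a_t,\varepsilon_t)$ lies in a technology set $Y$. A public outcome $z_{t+1}\in Z$ is then drawn with density $\pi(\cdot\mid y_t)$, and $x_{t+1}=\ell(y_t,z_{t+1})$. The operator $\mathrm E_t$ conditions on the history through $\varepsilon_t$.

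There is a vector of returns $h_0=(h_0^0,\dots,h_0^l)$, where $h_0^0=r$ is the planner's objective. The vector of values $\omega_t$ is the bounded solution of

$$\omega_t=h_0(y_t)+\beta D\,\mathrm E_t\,\omega_{t+1}.\tag{1}$$

The matrix $D$ is diagonal with entries in $\{0,1\}$, and $D_{00}=1$. Thus each $\omega_t^j$ is either a present value or a current return. For a row vector of weights $\mu$, consider

$$\mathbf{PP}_\mu\qquad \sup_{\{a_t\}}\ \mathrm E\,\mu\omega_0$$

$$\text{s.t.}\quad y_t\in Y,\qquad h_1(y_t)+\beta\,\mathrm E_t\big[M(y_t,z_{t+1})\,\omega_{t+1}\big]\ge0,\qquad t\ge0,\tag{2}$$

with $x_0=x$ given. The vector $h_1$ and the matrix $M$ have one row for each of finitely many constraints. Column $0$ of $M$ is zero, so a return that enters both the objective and a constraint is listed twice in $h_0$. The original problem **PP** has $\mu=(1,0,\dots,0)$. The constraints of Marcet and Marimon correspond to $M=(0\mid I)$.

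Let $W(x,\mu)$ be the value of $\mathbf{PP}_\mu$. It equals $-\infty$ outside the set $X^*$ of states from which some plan is feasible. The max-min functional equation is

$$\mathbf{MMFE}\qquad W(x,\mu)=\int_0^1\ \sup_{a:\,y\in Y}\ \inf_{\gamma\ge0}\Big\{\mu h_0(y)+\gamma h_1(y)+\beta\,\mathrm E\big[W(x',\mu')\mid y\big]\Big\}\,d\varepsilon,$$

$$y=(x,a,\varepsilon),\qquad x'=\ell(y,z),\qquad \mu'=\mu D+\gamma M(y,z).$$

When $M=(0\mid I)$, the co-state and its law of motion are those of Marcet and Marimon's saddle-point equation. The order of the two operators is reversed, and Section 5 shows that it has to be.

The set $\mathcal M=\{\mu\in\mathbb R^{l+1}:\mu^0=1\}$ is preserved by the law of motion. A *policy function* is a Borel map $\psi=(a,\gamma)$ on $X^*\times\mathcal M\times[0,1]$ such that, for every $(x,\mu)$ and almost every $\varepsilon$, the action $a$ attains the supremum and $\gamma$ attains the infimum at that action. It *generates* the plan

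$$(a_t,\gamma_t)=\psi(x_t,\mu_t,\varepsilon_t),\qquad \mu_{t+1}=\mu_tD+\gamma_tM(y_t,z_{t+1}).\tag{3}$$

Nothing in (3) checks that earlier promises are kept. We ask whether policy functions exist and whether the plans they generate are feasible and optimal.

## 3 Some applications

In the first two applications $z=(s,e)$. Here $s$ is a finite Markov chain with positive transition probabilities, and $e$ is an independent i.i.d. shock, uniform on a unit cube. The scales $\sigma>0$ and $\sigma'\ge0$ of the transitory shocks can be arbitrarily small. Only Theorem 3 needs $\sigma'>0$.

### 3.1 Participation constraints with capital

Finitely many agents share a technology. The planner maximizes $\mathrm E\sum_t\beta^t\sum_i\alpha_iu(c_{i,t})$, with $\alpha_i>0$, subject to

$$\sum_ic_{i,t}+k_{t+1}\le F(k_t,s_t)+\sigma\varepsilon_t,\qquad \mathrm E_t\sum_{n\ge0}\beta^nu(c_{i,t+n})\ge\underline u_i(k_t,s_t)+\sigma'e_{i,t}.$$

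Consumption lies in $[\underline c,\bar c]$, with $\underline c\ge0$ and $\bar c>\max F+\sigma$. On this interval $u$ is $C^1$ and strictly concave, with $u'>0$. Capital lies in any compact subset of $\mathbb R_+$, and $F$ and the outside options $\underline u_i$ are any Lipschitz functions. Investment may therefore be lumpy, returns may be increasing, and capital may raise the value of default.

Here $x=(k,s,e)$, $a=(c,k')$, $h_0^i=u(c_i)$, $h_1^i=u(c_i)-\underline u_i-\sigma'e_i$, $D=I$ and $M=(0\mid I)$.

### 3.2 A Ramsey problem with risk-free debt

As in Aiyagari et al. (2002), a household has period utility $u(c)-\chi(n)$, and hours are $n=c+g$. The government taxes labor and issues one-period risk-free debt $b$. Purchases are $g_t=g(s_t)-\sigma\varepsilon_t\ge0$, and lump-sum transfers must be at least $\sigma'e_t$. The planner maximizes the household's utility subject to

$$u'(c_t)(c_t-b_t-\sigma'e_t)-n_t\chi'(n_t)+\beta\,\mathrm E_t\big[b_{t+1}u'(c_{t+1})\big]\ge0.\tag{4}$$

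Consumption and debt lie in compact intervals. On the relevant ranges $u$ and $\chi$ are $C^2$, with $u'>0$, $u''\le0$, $\chi'>0$ and $\chi''>0$. We also take $\kappa(n)=\chi'(n)+n\chi''(n)$ to be nondecreasing. Isoelastic preferences qualify when consumption is bounded away from zero.

Here $x=(b,s,e)$, $a=(c,b')$, $h_0^1=bu'(c)$, $D_{11}=0$ and $M=(0,1)$. The function $h_1$ consists of the terms of (4) outside the expectation.

### 3.3 Other problems

Take any problem with Lipschitz data that do not involve $\varepsilon$. Suppose that $Y$ is described by finitely many Lipschitz inequalities and that the next state depends only on $(a,z)$. Adding $\sigma\varepsilon$ to every technological and forward-looking inequality gives a shock of the kind we need.

This includes hidden effort with finitely many effort levels. The constraint against a deviation has an entry of $M$ equal to one minus the likelihood ratio of $z$ under that deviation.

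## 4 The relationship between $\mathbf{PP}_\mu$ and MMFE

### 4.1 Basic structure

The densities $\pi(\cdot\mid y)$ are positive and are taken with respect to a probability $\nu$ on $Z$. A *plan* is a sequence of Borel functions $a_t(\varepsilon_0,z_1,\varepsilon_1,\dots,z_t,\varepsilon_t)$. Null sets of finite histories do not depend on the plan. Constraints are required to hold almost surely, and plans that agree almost surely are identified.

Let $V(x)$ be the set of vectors $\mathrm E\,\omega_0$ of feasible plans from $x$. Then $W(x,\mu)=\sup_{v\in V(x)}\mu v$. We have $V(x)\subset B=\prod_j[-R_j,R_j]$, where $R_j=\max|h_0^j|/(1-\beta)$. For a Borel function $w:Z\to B$, define

$$H(y,w)=h_0(y)+\beta D\,\mathrm E[w(z)\mid y],\qquad G(y,w)=h_1(y)+\beta\,\mathrm E[M(y,z)w(z)\mid y].$$

Let $\mathcal C(y)$ be the set of such $w$ with $w(z)\in V(\ell(y,z))$ for almost every $z$, and put

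$$\Omega(x,\varepsilon)=\{H(y,w):\ y=(x,a,\varepsilon)\in Y,\ w\in\mathcal C(y),\ G(y,w)\ge0\}.$$

A maximum over the empty set is $-\infty$. The integral of a correspondence is the set of integrals of its almost-everywhere measurable selections.

### 4.2 Assumptions and existence of solutions

**A1.** The sets $X\subset\mathbb R^d$, $A\subset\mathbb R^m$ and $Y\subset X\times A\times[0,1]$ are compact. The space $Z$ is compact metric, $\nu$ has full support, and $\beta\in(0,1)$.

**A2.** The functions $h_0,h_1,M,\ell,\pi$ are defined and continuous for all $y\in X\times A\times[0,1]$ and $z\in Z$, and $\pi>0$. The functions $h_0$ and $\pi$ are Lipschitz in $y$, uniformly in $z$.

**A3 (the shock eases the constraints).** There is $L\ge1$ with the following property. Let $y=(x,a,\varepsilon)\in Y$ and $0<\delta\le1-\varepsilon$. Let $\tilde x\in X$ satisfy $|\tilde x-x|\le\delta/L$, and let $w:Z\to B$ satisfy $G(y,w)\ge-\delta/L$ in each coordinate. Then there is $\tilde y=(\tilde x,\tilde a,\varepsilon+\delta)\in Y$ with

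$$|\tilde a-a|\le L\delta,\qquad \ell(\tilde y,\cdot)=\ell(y,\cdot),\qquad G(\tilde y,w)\ge0.$$

In words, a better shock can make up for a proportionally small change of state and a proportionally small violation of the constraints. Neither **A3** nor the set of feasible plans depends on $r$.

The applications satisfy **A3**. In Section 3.1, keep $k'$ and divide $\sigma\delta/2$ equally among the agents. In Sections 3.2 and 3.3, keep $a$. In each case every constraint gains at least a fixed positive multiple of $\delta$, while the change of state costs at most a fixed multiple of $\delta/L$. It suffices to take $L$ large.

**Proposition 1.** Assume **A1–A2**. Then $V$ has a compact graph and convex values, and

$$V(x)=\int_0^1\Omega(x,\varepsilon)\,d\varepsilon.\tag{5}$$

In particular, $\mathbf{PP}_\mu$ has a solution at every $x\in X^*$. The sets $V(x)$ do not change if the planner can use public lotteries, with (2) imposed after the outcome of the current lottery.

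**Proof:** See Appendix A.

### 4.3 From $\mathbf{PP}_\mu$ to MMFE

Let $\mathcal L(y,\mu,\gamma)$ be the expression in braces in **MMFE**, and write

$$\Phi(y,\mu)=\inf_{\gamma\ge0}\mathcal L(y,\mu,\gamma),\qquad \widehat W(x,\mu,\varepsilon)=\sup_{a:\,y\in Y}\Phi(y,\mu).$$

A *maximizer* at $(x,\mu,\varepsilon)$ is an action that attains $\widehat W$. Appendix B constructs a Borel function $\gamma^\circ(y,\mu)$ that attains the infimum whenever it is finite and attained.

**Theorem 1 ($\mathbf{PP}_\mu\Longrightarrow$ MMFE).** Assume **A1–A3**.

1. $W$ satisfies **MMFE**. It is the decreasing pointwise limit of the iterates of that equation from $W_0(x,\mu)=\sum_jR_j|\mu^j|$.
2. For every $(x,\mu)\in X^*\times\mathcal M$ and almost every $\varepsilon$, maximizers exist and the infimum is attained at each of them. Policy functions exist.
3. Take any solution of $\mathbf{PP}_{\mu_0}$ with $\mu_0\in\mathcal M$, and update the weights using $\gamma_t=\gamma^\circ(y_t,\mu_t)$. Almost surely, for every $t$, the action $a_t$ is a maximizer at $(x_t,\mu_t,\varepsilon_t)$, and the continuation from $t$ solves $\mathbf{PP}_{\mu_t}$ at $x_t$.

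We first record what convexity of $V$ gives. By Proposition 1 and Lemma 1A, the pairs $(H(y,w),G(y,w))$ with $w\in\mathcal C(y)$ form a convex set with a compact graph in $y$, and

$$\mathcal L(y,\mu,\gamma)=\max_{w\in\mathcal C(y)}\{\mu H(y,w)+\gamma G(y,w)\}.\tag{6}$$

The minimax theorem applies to a continuous concave-convex function on two nonempty closed convex sets, one of them bounded (Rockafellar, 1970, Corollary 37.3.2). It gives

$$\Phi(y,\mu)=\max\{\mu H(y,w):w\in\mathcal C(y),\ G(y,w)\ge0\},\qquad \widehat W(x,\mu,\varepsilon)=\max_{\omega\in\Omega(x,\varepsilon)}\mu\omega.\tag{7}$$

These formulas also hold when $\mathcal C(y)$ is empty. By compactness, $\Phi$ and $\widehat W$ are upper semicontinuous. If $x\in X^*$, the set of shocks with $\Omega(x,\varepsilon)\ne\emptyset$ is closed and has full measure. Hence $\widehat W(x,\mu,\cdot)$ is finite and bounded on all of $[0,1]$, and maximizers exist.

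**Lemma 1.** There is a constant $C$ with the following property. Let $y,\delta,\tilde x,w$ be as in **A3**, with $w\in\mathcal C(y)$, and let $|\tilde\mu-\mu|\le\delta$. Then

$$\widehat W(\tilde x,\tilde\mu,\varepsilon+\delta)\ge\mu H(y,w)-C\delta.$$

The constant depends on $\mu$ and $r$ only through bounds on $|\mu|$, on $\max|r|$ and on the Lipschitz constant of $r$.

**Proof:** Take $\tilde y$ from **A3**. The next states are unchanged, so $w\in\mathcal C(\tilde y)$. By (7), $\widehat W(\tilde x,\tilde\mu,\varepsilon+\delta)\ge\tilde\mu H(\tilde y,w)$. Now $|\tilde y-y|\le(L+2)\delta$, and by **A2** the function $H$ is bounded and Lipschitz in $y$, uniformly in $w$. ■

Fix $(x,\mu)\in X^*\times\mathcal M$. Lemma 1 shows that $\widehat W(x,\mu,\varepsilon)+C\varepsilon$ is nondecreasing in $\varepsilon$, so it has a finite derivative almost everywhere. Since it is also bounded, almost every $\varepsilon\in(0,1)$ admits a finite $K\ge0$ with

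$$\widehat W(x,\mu,\varepsilon')\le\widehat W(x,\mu,\varepsilon)+K(\varepsilon'-\varepsilon)\qquad\text{for all }\varepsilon'\in(\varepsilon,1].\tag{8}$$

We call such a shock *calm* at $(x,\mu)$.

**Lemma 2.** If $\varepsilon$ is calm at $(x,\mu)$ and $a$ is a maximizer, then $\mathcal L(y,\mu,\cdot)$ attains its infimum.

**Proof:** Let $w^*$ attain $\Phi(y,\mu)=\widehat W(x,\mu,\varepsilon)$ in (7). For $w\in\mathcal C(y)$, let $\eta(w)=\max_i\max\{0,-G^i(y,w)\}$ be the largest violation. We claim that, with $\Lambda=(K+C)L$,

$$\mu H(y,w)-\Lambda\eta(w)\le\Phi(y,\mu).\tag{9}$$

This is clear if $\eta(w)=0$. Otherwise take $\lambda\in(0,1)$ so small that $\delta=L\lambda\eta(w)\le1-\varepsilon$. The continuation $(1-\lambda)w^*+\lambda w$ belongs to $\mathcal C(y)$ and violates the constraints by at most $\delta/L$. Lemma 1 and (8) give

$$(1-\lambda)\Phi(y,\mu)+\lambda\mu H(y,w)\le\Phi(y,\mu)+(K+C)\delta,$$

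which is (9).

Now $-\Lambda\eta(w)$ is the minimum of $\gamma G(y,w)$ over the compact set $\{\gamma\ge0:\sum_i\gamma^i\le\Lambda\}$. By (6), (9) and the minimax theorem, some $\gamma$ in this set satisfies $\mathcal L(y,\mu,\gamma)\le\Phi(y,\mu)$. ■

**Lemma 3.** Suppose that $w$ attains $\Phi(y,\mu)$ in (7) and that $\gamma$ minimizes $\mathcal L(y,\mu,\cdot)$. Then, for almost every $z$, the vector $w(z)$ maximizes $\mu'v$ over $v\in V(\ell(y,z))$, where $\mu'=\mu D+\gamma M(y,z)$.

**Proof:** We have $\Phi=\mu H\le\mu H+\gamma G\le\mathcal L=\Phi$. The gap in the second inequality is $\beta\,\mathrm E[W(x',\mu')-\mu'w(z)\mid y]$. Its integrand is nonnegative, so it vanishes almost everywhere. ■

**Proof (Theorem 1):** Equations (5) and (7) and Lemma 1A give $W=\int\widehat W\,d\varepsilon$, which is **MMFE**. The same calculation, applied to the correspondences $U_n$ of Appendix A, shows that the $n$th iterate from $W_0$ is the support function of $U_n(x)$. These compact sets decrease to $V(x)$. This proves part 1. Part 2 follows from Lemma 2 and Appendix B.

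For part 3, let $w(z)$ be the expected value vector of the continuation of the optimal plan after $(\varepsilon_0,z)$. For almost every $\varepsilon_0$ we have $w\in\mathcal C(y_0)$ and $G(y_0,w)\ge0$. Therefore

$$\mu_0\omega_0=\mu_0H(y_0,w)\le\Phi(y_0,\mu_0)\le\widehat W(x_0,\mu_0,\varepsilon_0).$$

Both ends have expectation $W(x_0,\mu_0)$, so equality holds almost surely. Thus $a_0$ is a maximizer, and $\gamma_0$ attains the infimum by part 2. By Lemma 3, the continuation almost surely solves $\mathbf{PP}_{\mu_1}$ at $x_1$. Induction completes the proof. ■

### 4.4 From MMFE to $\mathbf{PP}_\mu$

We perturb the objective, and nothing else, to

$$r_p(x,a,\varepsilon)=r(x,a,\varepsilon)+p(\varepsilon)\cdot a,\qquad p(\varepsilon)=\sum_{n\ge0}\xi_n\varepsilon^n,\quad \xi_n\in\mathbb R^m.$$

Let $\mathcal P$ be the separable Banach space of such series with $\|p\|=\sum_n(1+n)|\xi_n|<\infty$. "Almost every $p$" refers to any probability on $\mathcal P$ under which the scalar coefficients are independent and have densities. For example, $\xi_n$ can be uniform on $[-\eta/n!,\eta/n!]^m$, with $\eta>0$ as small as desired. The function $p$ is fixed before date $0$ and adds no uncertainty to the economy.

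**Theorem 2 (MMFE $\Longrightarrow\mathbf{PP}_\mu$).** Assume **A1–A3**. For almost every $p$, the problem with objective $r_p$ has the following properties at all $(x,\mu)\in X^*\times\mathcal M$ simultaneously.

1. The maximizer at $(x,\mu,\varepsilon)$ is unique for almost every $\varepsilon$.
2. $\mathbf{PP}_\mu$ has a unique solution at $x$, and every policy function generates it.
3. $W(x,\cdot)$ is differentiable at $\mu$. Its gradient is the value vector $\mathrm E\,\omega_0$ of that solution, and is continuous on $X^*\times\mathcal M$.

One scalar shock suffices, whatever the numbers of states, actions and constraints. The multiplier need not be unique, and any Borel choice of it works.

The proof uses two lemmas. The first extends Marcet and Marimon's observation that differentiability in $\mu$ ensures that promises are kept. Recall that the support function $W(x,\cdot)$ is differentiable at $\mu$ exactly when a single $v\in V(x)$ maximizes $\mu v$, and that this $v$ is then the gradient.

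**Lemma 4.** Let a policy function generate $(x_t,\mu_t,a_t)$ from $(x_0,\mu_0)\in X^*\times\mathcal M$. Suppose that $W(x_t,\cdot)$ is almost surely differentiable at $\mu_t$ for every $t\ge1$. Then the plan is feasible and solves $\mathbf{PP}_{\mu_0}$.

**Proof:** Let $v_{t+1}=\nabla_\mu W(x_{t+1},\mu_{t+1})$, viewed as a function of $z_{t+1}$ given the earlier history, and let $\hat\omega_t=H(y_t,v_{t+1})$. By Lemma 3, any $w$ that attains $\Phi(y_t,\mu_t)$ equals $v_{t+1}$ almost everywhere. Hence, almost surely,

$$G(y_t,v_{t+1})\ge0,\qquad \hat\omega_t\in\Omega(x_t,\varepsilon_t),\qquad \mu_t\hat\omega_t=\widehat W(x_t,\mu_t,\varepsilon_t).\tag{10}$$

By (5) and **MMFE**, the vector $\int\hat\omega_t\,d\varepsilon_t$ belongs to $V(x_t)$ and attains $W(x_t,\mu_t)$. For $t\ge1$ it must therefore equal $v_t$. So $\hat\omega_t$ is a bounded solution of (1), and $\hat\omega_t=\omega_t$. The first relation in (10) is now (2). The last, at $t=0$, gives optimality. ■

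We now track the dependence on $p$ by a subscript. All the problems have the same feasible plans, and each $\varepsilon_t$ is uniform. Hence, on $X^*\times\mathcal M$,

$$|W_p-W_{p'}|\le\frac{\max_A|a|}{1-\beta}\int_0^1|p-p'|.$$

Since $\mu'\in\mathcal M$ for every $\gamma$, this bound passes to $\mathcal L$ uniformly in $\gamma$, and then to $\Phi$. For $\mu\in\mathcal M$, finiteness of $\Phi_p(y,\mu)$ therefore does not depend on $p$. When it is finite,

$$\big|\Phi_p(y,\mu)-\Phi_{p'}(y,\mu)-(p-p')(\varepsilon)\cdot a\big|\le C_1\int_0^1|p-p'|,\qquad C_1=\frac{\beta\max_A|a|}{1-\beta}.\tag{11}$$

A perturbation thus affects the current return through its value at one point, while its effect on the future is bounded by its integral.

Write $\theta=(x,\mu)$. A *type* $\tau=(i,\zeta,\rho,K)$ consists of a coordinate $i$ of the action, rational numbers $\zeta$ and $\rho>0$, and a positive integer $K$. Let $T_\tau$ be the set of $(p,\theta,\varepsilon)\in\mathcal P\times(X^*\times\mathcal M)\times(0,1)$ such that:

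- $\|p\|\le K$ and $|\mu|\le K$;
- $\widehat W_p$ satisfies the inequality in (8) for all rational $\varepsilon'\in(\varepsilon,1]$;
- one maximizer has $a^i\ge\zeta+\rho$ and another has $a^i\le\zeta-\rho$.

By (11), $\Phi_p(y,\mu)$ is jointly upper semicontinuous in $(p,y,\mu)$. So are $\widehat W_p$ and the two maxima restricted to $a^i\ge\zeta+\rho$ and to $a^i\le\zeta-\rho$. The last condition says that these three maxima are equal. Hence $T_\tau$ is a Borel set.

**Lemma 5.** For each type there is a constant $C_2$ with the following property. Let $(p,\theta,\varepsilon)$ and $(p',\theta',\varepsilon)$ belong to $T_\tau$, with $L|\theta-\theta'|<1-\varepsilon$. Suppose that $p-p'$ equals a function $\Delta$ in coordinate $i$ and vanishes in the other coordinates. Then

$$\rho\,|\Delta(\varepsilon)|\le C_1\int_0^1|\Delta|+C_2|\theta-\theta'|.\tag{12}$$

**Proof:** Take $\delta>L|\theta-\theta'|$ such that $\varepsilon+\delta\le1$ is rational. Let $a$ and $a'$ be maximizers for $(p,\theta,\varepsilon)$ and $(p',\theta',\varepsilon)$, and write $\theta'=(\bar x,\bar\mu)$. Applying (8), Lemma 1 and (11) in turn gives

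$$\begin{aligned}\widehat W_p(\theta,\varepsilon)+K\delta&\ge\widehat W_p(\theta,\varepsilon+\delta)\\&\ge\Phi_p\big((\bar x,a',\varepsilon),\bar\mu\big)-C\delta\\&\ge\widehat W_{p'}(\theta',\varepsilon)+\Delta(\varepsilon)\,a'^{\,i}-C_1\int|\Delta|-C\delta.\end{aligned}$$

The constant $C$ is uniform on $T_\tau$. Exchange the two triples and add the two inequalities. The values cancel, leaving

$$\Delta(\varepsilon)\,(a'^{\,i}-a^i)\le2C_1\int|\Delta|+2(K+C)\delta.$$

We can choose the maximizers so that the left side is at least $2\rho|\Delta(\varepsilon)|$. Letting $\delta$ decrease to $L|\theta-\theta'|$ gives (12), with $C_2=(K+C)L$. ■

**Proof (Theorem 2):** Fix a type $\tau$ and let $N=d+l+1$, one more than the dimension of $\theta$. Define

$$S_\tau=\{(p,\varepsilon^1,\dots,\varepsilon^N):\ \text{for some }\theta,\ (p,\theta,\varepsilon^j)\in T_\tau\text{ for all }j\}.$$

This is a projection of a Borel set. It and its sections are therefore analytic, and so measurable for the completion of any Borel probability.

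*Step 1: ties at $N$ given shocks have probability zero.* Fix distinct $\varepsilon^1,\dots,\varepsilon^N\in(0,1)$, and let $\mathcal E\subset\mathcal P$ be the corresponding section of $S_\tau$. Consider the polynomials

$$f_j(\varepsilon)=\big(1-(\varepsilon-\varepsilon^j)^2\big)^n\prod_{j'\ne j}\frac{\varepsilon-\varepsilon^{j'}}{\varepsilon^j-\varepsilon^{j'}}.$$

Each $f_j$ equals $1$ at $\varepsilon^j$ and $0$ at the other chosen points. By dominated convergence we can fix $n$ so large that $C_1\sum_j\int|f_j|\le\rho/2$.

Fix any $p\in\mathcal P$. For $\lambda\in\mathbb R^N$, let $p_\lambda$ be obtained by adding $\sum_j\lambda_jf_j$ to coordinate $i$ of $p$. Suppose that $p_\lambda$ and $p_{\lambda'}$ belong to $\mathcal E$, with associated points $\theta$ and $\theta'$ satisfying $L|\theta-\theta'|<1-\max_j\varepsilon^j$. Apply (12) at a point $\varepsilon^j$ for which $|\lambda_j-\lambda'_j|$ is largest. The integral term is at most half of the left side, so

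$$|\lambda-\lambda'|_\infty\le\frac{2C_2}{\rho}\,|\theta-\theta'|.\tag{13}$$

The points $\theta$ lie in a bounded subset of an affine space of dimension $N-1$. Cover this subset by $O(\eta^{-(N-1)})$ sets of diameter $\eta$. By (13), for small $\eta$ the set $\{\lambda:p_\lambda\in\mathcal E\}$ is covered by equally many cubes in $\mathbb R^N$ of side $O(\eta)$. Its outer measure is $O(\eta)$, and hence zero.

Thus $\mathcal E$ meets every translate of a fixed $N$-dimensional space of polynomials in a null set. Condition on all coefficients of $p$ whose degree exceeds that of the $f_j$. The finitely many remaining coefficients have a joint density. By Fubini's theorem, $\mathcal E$ has conditional probability zero, and therefore probability zero.

*Step 2: all states and co-states at once.* By Step 1 and Fubini's theorem, for almost every $p$ the section of $S_\tau$ at $p$ is a null subset of $(0,1)^N$. There are countably many types, so almost every $p$ has this property for all of them. Fix such a $p$, and take any $\theta$.

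The $N$th Cartesian power of $\{\varepsilon:(p,\theta,\varepsilon)\in T_\tau\}$ lies in that null section. The set itself is therefore null. Every calm shock with two distinct maximizers belongs to this set for some type, and almost every shock is calm. This proves part 1.

*Step 3: uniqueness and verification.* By Theorem 1, any optimal plan chooses a maximizer at each $(x_t,\mu_t,\varepsilon_t)$ when the weights are updated with $\gamma^\circ$. Since $\varepsilon_t$ is independent of $(x_t,\mu_t)$, that maximizer is almost surely unique. By induction on $t$, any two optimal plans agree almost surely.

Hence a single $v\in V(x)$ attains $W(x,\mu)$, and $W(x,\cdot)$ is differentiable at $\mu$ with gradient $v$. This holds on all of $X^*\times\mathcal M$, so Lemma 4 applies to every policy function. This proves part 2.

Finally, take nearby $x,\tilde x\in X^*$ and set $\delta=L|x-\tilde x|$. Lemma 1 gives $\widehat W(\tilde x,\mu,\varepsilon+\delta)\ge\widehat W(x,\mu,\varepsilon)-C\delta$. Integrating, and using boundedness on the two remaining intervals of length $\delta$, gives $W(\tilde x,\mu)\ge W(x,\mu)-O(\delta)$. By symmetry, and because $W$ is Lipschitz in $\mu$, it is continuous on $X^*\times\mathcal M$. Since $V$ has a compact graph, any limit of gradients along $(x_n,\mu_n)\to(x,\mu)$ lies in $V(x)$ and attains $W(x,\mu)$. It is therefore the gradient at $(x,\mu)$. ■

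## 5 Unperturbed objectives

### 5.1 Approximation

**Corollary 2.1.** Assume **A1–A3** and let $\eta>0$. There is a Borel map $\psi$ such that, from every $(x,\mu)\in X^*\times\mathcal M$, the plan (3) satisfies all constraints exactly and is within $\eta$ of optimal for the unperturbed problem.

**Proof:** Choose $p$ as in Theorem 2 with $\max|p(\varepsilon)\cdot a|\le(1-\beta)\eta/2$, and take a policy function for $r_p$. The constraints are unchanged, and the value of every plan changes by at most $\eta/2$. ■

In Section 3.3 the noise was added to a given problem. At $\sigma=0$ the shock is only a public lottery. The value of this lottery problem is recovered as the noise vanishes.

**Proposition 2.** Let $W^\sigma$ be the value of a problem of Section 3.3 satisfying **A1–A2**. Then $W^\sigma(x,\mu)\downarrow W^0(x,\mu)$ as $\sigma\downarrow0$.

**Proof:** The set of feasible plans grows with $\sigma$. Treat $\sigma\in[0,1]$ as a constant coordinate of the state. Proposition 1, which does not use **A3**, shows that the value is upper semicontinuous in $\sigma$. ■

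### 5.2 Exact solutions of the two applications

**Theorem 3.** In the models of Sections 3.1 and 3.2, let $\sigma>0$ and $\sigma'>0$. From every $x\in X^*$ and $\mu_0=(1,0,\dots,0)$, every policy function generates a solution of the unperturbed problem **PP**.

**Proof:** We verify the hypothesis of Lemma 4. For $t\ge1$, the endogenous state ($k_t$ or $b_t$) and the weights $\mu_t\ge0$ are determined before $z_t$ is drawn. The resulting state belongs to $X^*$ for almost every $z_t$, and hence for every $z_t$, because $X^*$ is closed.

Fix the endogenous state, $s$ and $\mu$, and regard $\widehat W$ as a function of $(e,\varepsilon)$. It is finite, nonincreasing in $e$ and nondecreasing in $\varepsilon$. A finite function that is monotone in each coordinate is differentiable almost everywhere (Chabrillac and Crouzeix, 1987). Take an interior point of differentiability, a maximizer there, and a continuation $w$ attaining (7).

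*Participation constraints.* Hold the chosen $k'$ fixed. The choice of $(c,w)$ is then a concave program whose right-hand sides are shifted by $(e,\varepsilon)$. Its value is concave in these shifts, lies below $\widehat W$, and touches $\widehat W$ at our point. So $\nabla\widehat W$ is a supergradient of that value. Equivalently,

$$\lambda=\frac{\partial_\varepsilon\widehat W}{\sigma}\ge0,\qquad \hat\gamma^i=-\frac{\partial_{e_i}\widehat W}{\sigma'}\ge0$$

are Kuhn–Tucker multipliers of the program (Rockafellar, 1970, Theorem 29.1). They do not depend on the maximizer chosen.

Each $c_i$ maximizes the strictly concave function $(\alpha_i+\mu^i+\hat\gamma^i)u(c_i)-\lambda c_i$ on $[\underline c,\bar c]$, and is therefore determined. Moreover $\lambda>0$, since otherwise $c_i=\bar c$, which is infeasible. The resource constraint then binds and determines $k'$.

The maximizer is thus unique for almost every $(e,\varepsilon)$. The same argument applies at all later dates of any optimal plan from $(x_t,\mu_t)$. As in Step 3 above, that plan is almost surely unique, and $W(x_t,\cdot)$ is differentiable at $\mu_t$.

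*The Ramsey problem.* Hold $(c,b',w)$ fixed and vary $(e,\varepsilon)$. This choice remains feasible wherever $h_1$ does not fall. On that region, $\widehat W+\chi(c+g)$ therefore has a minimum at our point. The gradient $\nabla h_1=(-\sigma'u'(c),\ \sigma\kappa(n))$ is nonzero. So, for some $\lambda\ge0$,

$$\partial_e\widehat W=-\lambda\sigma'u'(c),\qquad \partial_\varepsilon\widehat W-\sigma\chi'(n)=\lambda\sigma\kappa(n).$$

Eliminating $\lambda$ gives

$$\frac{\partial_\varepsilon\widehat W}{\sigma}=\chi'(c+g)+\frac{|\partial_e\widehat W|}{\sigma'}\,\frac{\kappa(c+g)}{u'(c)}.$$

The right side is strictly increasing in $c$, so all maximizers share the same $c$. By Theorem 1, almost surely all optimal plans from $(x_t,\mu_t)$ have the same $v^1=\int b_tu'(c)\,d\varepsilon$. They then have the same $v^0=W(x_t,\mu_t)-\mu_t^1v^1$. Hence $W(x_t,\cdot)$ is differentiable at $\mu_t$. ■

### 5.3 Why the hypotheses are needed

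In the first three examples $Z$ is a single point and the state is $x_t=\min\{t,2\}$. There is one constraint, at date $0$. Elsewhere $h_1$ and $M$ vanish.

**Example 1 (exceptional objectives exist).** Let $A=[0,1]$, $r=-a$, $h_0^1=a$ and $D_{11}=0$. Require $\beta\,\mathrm E_0a_1\ge\beta(1-\varepsilon_0)/2$. Assumptions **A1–A3** hold. The multiplier minimizes

$$\max\{\gamma-1,0\}-\gamma(1-\varepsilon_0)/2,$$

so it equals $1$ for every $\varepsilon_0<1$. Under any policy function, $\mathrm E_0a_1$ is therefore independent of $\varepsilon_0$. But optimality requires $\mathrm E_0a_1=(1-\varepsilon_0)/2$.

**Example 2 (discrete shocks do not suffice).** In Example 1, let $\varepsilon$ equal $1/2$ or $3/4$ with equal probabilities. Take any perturbation with $|p(\varepsilon)|<1$. After either shock the multiplier is $1-\max\{p(1/2),p(3/4)\}$, while the promises are $1/4$ and $1/8$. The failure survives every small perturbation in our family.

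**Example 3 (A3 cannot be dropped).** Let $A$ be the unit disc, let $r$ be the second coordinate of the action, and require the first coordinate at date $1$ to have mean at least $1$. For any small $p$, the multiplier would minimize

$$\int_0^1\big|\big(\gamma+p^1(\varepsilon),\,1+p^2(\varepsilon)\big)\big|\,d\varepsilon-\gamma.$$

This function is strictly decreasing, so no policy function exists.

**Example 4 (the order of the operators matters).** Take one state, $A=\{0,1\}$, $r=-a$, $M=0$ and $h_1=a-1+\varepsilon/2$. Assumptions **A1–A3** hold, and only $a=1$ is feasible. The max-min return per period is $-1$. The min-max return is $-1+\varepsilon/2$. The gap persists under small perturbations of $r$.

## 6 Related work

The co-state, its law of motion and the role of differentiability in Lemma 4 are due to Marcet and Marimon (2011, 2019). Mele (2014) applies their method to hidden actions.

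Messner and Pavoni (2004) showed that the method can generate wrong plans on flat pieces of the frontier, and Example 1 has the same source. Marimon, Messner and Pavoni (2011) propose recording the direction from which the co-state was reached. In Example 1 that direction is the same after almost every history. Cole and Kubler (2012) and Marimon and Werner (2021) recover optimal plans by carrying additional information about promised values or subgradients.

For non-convex problems, Pavoni, Sleet and Messner (2018) obtain a recursive form of the dual, whose value can exceed that of the original problem. The closest works are Bloise and Siconolfi (2022) and Shen, Kübler and Zhou (2025). The first gives a recursion in welfare weights that is exact under convexity or with sunspots. Its supplement treats non-convex economies with welfare shares as the state. The second shows, with finite shocks and actions, that the sup-inf equation gives the value of the problem with ex-post lotteries, and recovers policies by keeping track of promises.

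The order of the operators in **MMFE** comes from these two papers. Proposition 1 adapts the set iteration of Abreu, Pearce and Stacchetti (1990), including their use of Aumann's convexity theorem. We claim no new idea in that proposition or in part 1 of Theorem 1. Our contributions are the existence of multipliers under **A3** and, above all, the sufficiency of the unaugmented co-state in Theorems 2 and 3. Shen and Kübler (2026) remove lotteries from a taxation problem in another way, by imitating them over time when $\beta$ is close to one. Our results hold for every $\beta\in(0,1)$.

Breaking ties with noise goes back to Harsanyi (1973) and is standard in dynamic discrete choice (Rust, 1987). Those arguments use payoff shocks with a joint density across the alternatives. Theorem 2 has one scalar shock for any number of action coordinates.

Three other ideas are borrowed. The link between calmness and multipliers is due to Clarke (1976). The dimension count in Step 1 is in the spirit of Sauer, Yorke and Casdagli (1991), with Lemma 5 supplying control of the endogenous continuation value. Recovering the action from the gradient of the value, as in Theorem 3, is the twist argument of optimal transport (Gangbo and McCann, 1996).

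## 7 Concluding remarks

When a continuous transitory shock eases the constraints, accumulated multipliers generically summarize all that an optimal contract needs to know about the past. The state space and the initial condition are the same as in the convex theory. The one change in procedure is that the multiplier is chosen after the action.

The maximization over actions remains a global one, so a solution of the first-order conditions still has to be checked. We have not given a rate for value iteration. Equality constraints are covered only when an adjustment of the current action delivers **A3**. Rates of convergence and a general treatment of equalities are left open.

## APPENDIX

### Appendix A (Proof of Proposition 1)

**Lemma 1A.** Let $T$ and $S$ be compact metric spaces, and let $\lambda$ be a probability on $S$ with full support. Let $\Gamma$ be a correspondence from $T\times S$ to a Euclidean space, with a compact graph and possibly empty values. Suppose that $\lambda$ is Lebesgue measure on $[0,1]$ or that $\Gamma$ has convex values. Put $I\Gamma(t)=\int\Gamma(t,s)\,\lambda(ds)$.

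1. $I\Gamma$ has a compact graph and convex values. Its support function is the integral of the support functions of $\Gamma$.
2. If such correspondences $\Gamma_n$ decrease to $\Gamma$, then $I\Gamma_n$ decreases to $I\Gamma$.
3. There is a universally measurable $f(t,v,s)$ such that, whenever $v\in I\Gamma(t)$, the function $f(t,v,\cdot)$ is an almost-everywhere selection of $\Gamma(t,\cdot)$ with integral $v$.

**Proof:** The set of $s$ with $\Gamma(t,s)=\emptyset$ is open. If it is nonempty, it has positive measure. Then $I\Gamma(t)$ is empty and both sides of the support-function formula are $-\infty$.

Otherwise $I\Gamma(t)$ is nonempty, convex and compact. For Lebesgue measure this is the theorem of Aumann (1965) on bounded measurable correspondences with nonempty closed values. For convex values it holds because the selections form a weakly compact convex subset of $L^2(\lambda)$. Selecting a measurable maximizer of a linear function gives the support-function formula.

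The support function of $\Gamma(t,s)$ in a fixed direction is upper semicontinuous and bounded above. By Fatou's lemma its integral is upper semicontinuous in $t$. Hence $I\Gamma$ has a closed graph, which proves part 1. Support functions of nested compact sets decrease to that of the intersection, so monotone convergence gives part 2.

For part 3, consider the triples $(t,v,\phi)$ in which $\phi\in L^1(\lambda)$ selects from $\Gamma(t,\cdot)$ and has integral $v$. They form a closed set, because $L^1$ convergence implies almost-everywhere convergence along a subsequence. The Jankov–von Neumann theorem (Bertsekas and Shreve, 1978, Proposition 7.49) gives a universally measurable choice $(t,v)\mapsto\phi$.

To evaluate $\phi$ measurably, fix a dense sequence of Borel functions in $L^1(\lambda)$. Let $\phi_n$ be its first member within $2^{-n}$ of $\phi$. Then $\lim_n\phi_n(s)$, set to zero where it does not exist, is Borel in $(\phi,s)$ and equals $\phi(s)$ almost everywhere. ■

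**Proof of Proposition 1:** Let $U$ be a convex-valued correspondence with a compact graph in $X\times B$. Define

$$Q_U(y)=\int_Z\Big\{\big(\beta\pi(z\mid y)Dv,\ \beta\pi(z\mid y)M(y,z)v,\ v\big):v\in U(\ell(y,z))\Big\}\,\nu(dz),$$

$$\Omega_U(x,\varepsilon)=\{h_0(y)+q_0:\ y=(x,a,\varepsilon)\in Y,\ (q_0,q_1,q_2)\in Q_U(y),\ h_1(y)+q_1\ge0\},$$

and $\mathbf BU(x)=\int\Omega_U(x,\varepsilon)\,d\varepsilon$. The third component in $Q_U$ serves only to read the continuation $w$ off a selection.

By Lemma 1A, all three correspondences have compact graphs, and $Q_U$ and $\mathbf BU$ have convex values. The operator $\mathbf B$ is monotone, and $\mathbf BU(x)\subset B$. Set $U_0\equiv B$ and $U_{n+1}=\mathbf BU_n$. These correspondences decrease to a limit $U_\infty$. Part 2 of Lemma 1A and compactness give $Q_{U_n}\downarrow Q_{U_\infty}$, then $\Omega_{U_n}\downarrow\Omega_{U_\infty}$, and finally $\mathbf BU_\infty=U_\infty$.

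Almost every continuation of a feasible plan is feasible. So if $V\subset U_n$, every feasible plan has $\omega_0\in\Omega_{U_n}(x,\varepsilon_0)$ almost surely, and hence $V\subset U_{n+1}$. Thus $V\subset U_\infty$. The same induction applies with lotteries. Conditional on the first lottery, the expected value lies in $U_{n+1}(x)$, and averaging keeps it in this compact convex set.

Conversely, let $v\in U_\infty(x)$. Part 3 of Lemma 1A gives $\hat\omega(\varepsilon)\in\Omega_{U_\infty}(x,\varepsilon)$ with mean $v$. The pairs $(a,q)$ that produce $\hat\omega$ form a correspondence with a compact graph, so we can make a Borel choice among them. A second use of part 3 gives $w(z)\in U_\infty(\ell(y,z))$ with $H(y,w)=\hat\omega$ and $G(y,w)\ge0$.

All these choices are jointly universally measurable in $(x,v,\varepsilon,z)$. Repeat them from $(\ell(y,z),w(z))$. Compositions of universally measurable maps are universally measurable, so changes on null sets give a Borel plan. The resulting process $\hat\omega_t$ is bounded and satisfies (1) and (2). It is therefore the value process of the plan, which is feasible and has expected value $v$.

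Hence $V=U_\infty$, and $\mathbf BV=V$ is (5). ■

### Appendix B (Measurable policy functions)

An upper semicontinuous function maximized over the sections of a closed set, with actions in a compact space, has a Borel maximizer (Bertsekas and Shreve, 1978, Proposition 7.33). This gives a Borel maximizer $a(x,\mu,\varepsilon)$ of $\Phi$ on $X^*\times\mathcal M\times[0,1]$.

Where $\Phi(y,\mu)$ is finite, (6) shows that $\mathcal L$ is Borel in $(y,\mu)$ and finite, convex and continuous in $\gamma$. Let $\gamma_n(y,\mu)$ be the unique minimizer of $\mathcal L+|\gamma|^2/n$ over $\gamma\ge0$. It lies in a given compact subset of the orthant exactly when the infimum over that subset equals the overall infimum. Both infima can be taken over countable sets, so $\gamma_n$ is Borel.

If $\mathcal L$ has a minimizer, then $|\gamma_n|$ is at most the norm of any minimizer, and every limit point of $\gamma_n$ minimizes $\mathcal L$. Hence $\gamma_n$ converges to the minimizer of least norm. Let $\gamma^\circ=\lim_n\gamma_n$ where the limit exists, and $\gamma^\circ=0$ elsewhere. By Lemma 2, $(a,\gamma^\circ)$ is a policy function. ■

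## REFERENCES

Abreu, D., D. Pearce and E. Stacchetti (1990): "Toward a Theory of Discounted Repeated Games with Imperfect Monitoring," *Econometrica* 58, 1041–1063.

Aiyagari, S. R., A. Marcet, T. J. Sargent and J. Seppälä (2002): "Optimal Taxation without State-Contingent Debt," *Journal of Political Economy* 110, 1220–1254.

Aumann, R. J. (1965): "Integrals of Set-Valued Functions," *Journal of Mathematical Analysis and Applications* 12, 1–12.

Bertsekas, D. P. and S. E. Shreve (1978): *Stochastic Optimal Control: The Discrete Time Case.* New York: Academic Press.

Bloise, G. and P. Siconolfi (2022): "A Negishi Approach to Recursive Contracts," *Econometrica* 90, 2821–2855, and Supplement.

Chabrillac, Y. and J.-P. Crouzeix (1987): "Continuity and Differentiability Properties of Monotone Real Functions of Several Real Variables," *Mathematical Programming Study* 30, 1–16.

Clarke, F. H. (1976): "A New Approach to Lagrange Multipliers," *Mathematics of Operations Research* 1, 165–174.

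Cole, H. and F. Kubler (2012): "Recursive Contracts, Lotteries and Weakly Concave Pareto Sets," *Review of Economic Dynamics* 15, 479–500.

Gangbo, W. and R. J. McCann (1996): "The Geometry of Optimal Transportation," *Acta Mathematica* 177, 113–161.

Harsanyi, J. C. (1973): "Games with Randomly Disturbed Payoffs: A New Rationale for Mixed-Strategy Equilibrium Points," *International Journal of Game Theory* 2, 1–23.

Kehoe, P. and F. Perri (2002): "International Business Cycles with Endogenous Incomplete Markets," *Econometrica* 70, 907–928.

Marcet, A. and R. Marimon (2011, 2019): "Recursive Contracts," working paper, January 2011; revised version in *Econometrica* 87, 1589–1631.

Marimon, R., M. Messner and N. Pavoni (2011): "Solving Recursive Contracts with Non-unique Solutions," European University Institute.

Marimon, R. and J. Werner (2021): "The Envelope Theorem, Euler and Bellman Equations, without Differentiability," *Journal of Economic Theory* 196, 105309.

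Mele, A. (2014): "Repeated Moral Hazard and Recursive Lagrangeans," *Journal of Economic Dynamics and Control* 42, 69–85.

Messner, M. and N. Pavoni (2004): "On the Recursive Saddle Point Method," IGIER Working Paper 255.

Pavoni, N., C. Sleet and M. Messner (2018): "The Dual Approach to Recursive Optimization: Theory and Examples," *Econometrica* 86, 133–172.

Rockafellar, R. T. (1970): *Convex Analysis.* Princeton: Princeton University Press.

Rust, J. (1987): "Optimal Replacement of GMC Bus Engines: An Empirical Model of Harold Zurcher," *Econometrica* 55, 999–1033.

Sauer, T., J. A. Yorke and M. Casdagli (1991): "Embedology," *Journal of Statistical Physics* 65, 579–616.

Shen, C. and F. Kübler (2026): "Optimal Random Taxation," arXiv:2610.32681.

Shen, C., F. Kübler and Z. Zhou (2025): "Recursive Contracts in Non-convex Environments," arXiv:2511.20303.
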